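\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\NAND}{\mathrm{NAND}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\falsep}{\mathit{false}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cU}{\mathsf{U}}

\begin{document}

\title{Ruling Out Clearly Impossible Worlds:\\
Expressiveness and Axiomatizability for Boolean Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
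\maketitle

\begin{abstract}
Halpern and Pucella model the probabilities of a resource-bounded agent by a
distribution on possible and impossible worlds. They also propose discarding
``clearly impossible'' worlds by a simple test. We determine the cost of doing
both, for every test that requires worlds to respect a fixed set of Boolean
relations wherever propositional logic does. Each such test has a rank
$\kappa\in\{1,2,\ldots,\infty\}$. Consider agents whose probabilities are
exactly classical on every set of at most $0.99n$ of the $n$ primitive
propositions, and formulas that mention at most $c\ln n$ of them. The
worst-case additive error of the best model lies between $1-1/\kappa-\eps$ and
$1-1/\kappa$, once $c$ and then $n$ are large enough. Rejecting only the worlds
that contain two incompatible formulas already has rank~$2$. We also show
that, on top of reasoning about linear inequalities, the logic of likelihood
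for a test needs at most four likelihood terms per axiom if the test has
rank~$1$ or admits essentially only classical worlds. For all other tests, no
bounded number of terms suffices.
\end{abstract}

\section{Introduction}

An agent who puts a probability on possible worlds is logically omniscient:
her degrees of belief respect every logical relationship among formulas,
however many formulas it involves. A familiar remedy is to let her put
probability on impossible worlds as well \cite{Rantala,Cozic}. Halpern and
Pucella \cite{HP} (HP from now on) show how flexible this remedy is. If
impossible worlds are arbitrary, then any assignment of numbers in $[0,1]$ to
finitely many formulas can be represented. The axioms of probability of Fagin,
Halpern, and Megiddo \cite{FHM} give way to the single axiom
$0\le\ell(\phi)\le1$.

Of course, a sensible agent does not take arbitrary impossible worlds
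seriously. In their discussion of pragmatics, HP suggest filtering out the
``clearly impossible'' ones with a simple test, which can be strengthened as
the agent gets more resources. They do not study how the filter interacts with
probability. One might hope that it does no harm, provided that the agent's
probabilities are themselves free of clear errors. For example, an agent who
is perfectly coherent about any thousand formulas ought to be representable by
worlds in which no \emph{two} true formulas are incompatible.

We show that this hope fails, and determine by how much. A \emph{test}, in
this paper, is a set of Boolean relations. A world passes if it respects each
of these relations on every tuple of formulas on which all truth assignments
respect it. This covers $k$-consistency, completeness, closure under
inferences with a bounded number of premises, and their combinations. It does
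not cover filters tailored to particular formulas. Our agents have $n$
primitive propositions, and are perfect Bayesians about any $n-u$ of them at a
time. We associate a rank $\kappa\in\{1,2,\ldots,\infty\}$ with each test and
prove the following.
\begin{itemize}
\item For finite $\kappa$, the agent's probabilities for formulas with at most
$(n-u)/\max(2,\kappa)$ primitive propositions can be represented, using worlds
that pass the test, with additive error $1-1/\kappa$
(Theorem~\ref{thm:upper}). For $k$-consistency the rank is $k$, and a single
world achieves the bound.
\item No smaller constant is possible. For every test and every $\eps>0$, some
agent forces error $1-1/\kappa-\eps$ on formulas with
$O((n/u)\ln(en/u)\ln n)$ primitive propositions, provided that this number is
at most $n-u$ (Theorem~\ref{thm:lower}). The number is optimal up to the
logarithmic factors, since possible worlds alone give error $\eps$ on formulas
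with $\eps n/u$ primitive propositions.
\item The logic of likelihood for a test can be axiomatized with a bounded
number of likelihood terms per axiom, apart from reasoning about linear
inequalities, exactly when the test has rank $1$ or admits essentially only
classical worlds (Theorem~\ref{thm:axioms}).
\end{itemize}
The tests of rank $1$ are very weak. Essentially, they can ask for closure
under one-premise consequence or for classical negation, but not for both.
Every other test has worst-case error at least $1/2-\eps$, even for an agent
who can attend to $99\%$ of her vocabulary at once and for formulas with
$O(\ln n)$ primitive propositions. By comparison, a model that ignores the
agent and gives every formula probability $1/2$ has error at most $1/2$.

There is a good deal of earlier work on the difficulty of finding impossible
worlds that are only subtly impossible. Bjerring \cite{Bjerring} shows that a
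complete world that is inconsistent at all is blatantly so. Our lower bound
also applies to incomplete worlds, where subtle inconsistency is easy to come
by. Elliott \cite{Elliott} raises a different problem for probabilistic
impossible-worlds models, namely that most of their events are inexpressible.
Mixtures of nonclassical valuations have been axiomatized for a number of
particular logics \cite{Paris,Williams,Bradley,GGW}; we classify all tests of
the form above, in the style of Schaefer \cite{Schaefer}.

It is well known that locally consistent distributions need not have a
classical joint distribution \cite{Vorobev}. The closest quantitative results
are integrality gaps. The constant $1-1/k$ is the one behind the factor-$k$
gap for vertex cover in $k$-uniform hypergraphs. Building on \cite{ABLT}, such
gaps were obtained for $N^\gamma$ levels of the Sherali--Adams hierarchy on
$N$ variables, for small $\gamma>0$, by Charikar, Makarychev, and Makarychev
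\cite{CMM} and by Bazzi et al.\ \cite{BFPS}. (See \cite{GT} for general
constraint problems, and \cite{KM,OpenAI} for recent NP-hardness results.) The
first stage of our construction is a variant of these gaps. To our knowledge,
what is new is the second stage, which reaches agents who overlook only $u$ of
their $n$ propositions, together with the two classifications.

\section{Worlds, Tests, and Agents: A Review}

We start with primitive propositions $p_1,p_2,\ldots$. Unless we say
otherwise, a formula is a propositional formula. Its \emph{width} is the
number of primitive propositions that it mentions. We write $[P]$ for $1$ if
the condition $P$ holds and $0$ otherwise, and $\falsep$ for
$p_1\land\neg p_1$.

\subsection{Impossible Worlds}

In a probabilistic impossible-worlds structure of HP, there is a distribution
$\mu$ on the set $W'$ of worlds that the agent considers possible. Each of
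these is either a truth assignment or an impossible world, at which an
arbitrary set of formulas is true. Only this part of the structure matters for
likelihood. We therefore take a \emph{world} to be any function $w$ from
formulas to $\{0,1\}$, and a \emph{structure} $M$ to be a probability
distribution $\mu$ on a finite set $W'$ of worlds. The likelihood of $\phi$ is
\[
\ell_M(\phi)=\mu(\{w\in W'\mid w(\phi)=1\}).
\]
Since a possible world of probability $0$ can always be added, HP's
distinction between KD45$^-$, KD45, and S5 structures plays no role here.

\subsection{Tests}

An \emph{instance} of a relation $R\subseteq\{0,1\}^a$ is a tuple of formulas
$(\phi_1,\ldots,\phi_a)$ such that $(v(\phi_1),\ldots,v(\phi_a))\in R$ for
every truth assignment $v$. A \emph{test} is a set $\Gamma$ of relations. A
function $w$ \emph{passes $\Gamma$ on} a set $A$ of formulas if
$(w(\phi_1),\ldots,w(\phi_a))\in R$ for every $R\in\Gamma$ and every instance
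of $R$ with entries in $A$. A \emph{$\Gamma$-world} passes $\Gamma$ on the set
of all formulas, and a \emph{$\Gamma$-structure} is a structure consisting of
$\Gamma$-worlds. Truth assignments pass every test.

For example, let $\NAND_k=\{0,1\}^k-\{(1,\ldots,1)\}$. A world passes
$\{\NAND_k\}$ iff it is \emph{$k$-consistent}, that is, any $k$ formulas true
at it are jointly satisfiable.

We view a Boolean function with variables indexed by a finite nonempty set
$\Omega$ as a function $f:2^\Omega\to\{0,1\}$. It \emph{preserves} $R$ if
$(f(B_1),\ldots,f(B_a))\in R$ whenever
$([i\in B_1],\ldots,[i\in B_a])\in R$ for all $i\in\Omega$. The functions that
preserve every relation in $\Gamma$ form the set $\Pol(\Gamma)$ of
\emph{polymorphisms} of $\Gamma$. The following is the standard connection
between relations and polymorphisms \cite{Geiger}, stated for worlds.

\begin{proposition}\label{prop:pol}
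Let $\Gamma$ be a test.
\begin{itemize}
\item[(a)] If $f:2^\Omega\to\{0,1\}$ is in $\Pol(\Gamma)$ and $w_i$,
$i\in\Omega$, are $\Gamma$-worlds, then
$\phi\mapsto f(\{i\mid w_i(\phi)=1\})$ is a $\Gamma$-world.
\item[(b)] Suppose that every truth assignment satisfies exactly one of the
formulas $\alpha_i$, $i\in\Omega$. For each $B\subseteq\Omega$, let $\alpha_B$
be equivalent to $\bigvee_{i\in B}\alpha_i$. If $w$ passes $\Gamma$ on the
formulas $\alpha_B$, then $B\mapsto w(\alpha_B)$ is in $\Pol(\Gamma)$.
\item[(c)] Suppose that every function in $\Pol(\Gamma)$ preserves $R$, that
no two coordinates agree on all of $R$, and that $(\phi_1,\ldots,\phi_a)$ is
an instance of $R$. There is a set of at most $2^{|R|}$ Boolean combinations
of the $\phi_j$, including the $\phi_j$ themselves, such that every $w$ that
passes $\Gamma$ on this set has $(w(\phi_1),\ldots,w(\phi_a))\in R$.
\end{itemize}
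\end{proposition}

\begin{proof}
Part (a) is immediate from the definitions. For (b), if $R\in\Gamma$ and
$([i\in B_1],\ldots,[i\in B_a])\in R$ for all $i$, then
$(\alpha_{B_1},\ldots,\alpha_{B_a})$ is an instance of $R$. For (c), apply (b)
with $\Omega=R$, where $\alpha_x$ says that the truth values of
$\phi_1,\ldots,\phi_a$ form the tuple $x$. The sets
$B_j=\{x\in R\mid x_j=1\}$ are distinct, and we can take
$\alpha_{B_j}=\phi_j$. The resulting polymorphism preserves $R$; apply this to
$B_1,\ldots,B_a$.
\end{proof}

The \emph{dual} $\Gamma^d$ of $\Gamma$ is obtained by exchanging $0$ and $1$
in all its relations. Its polymorphisms are the functions
$B\mapsto1-f(\Omega-B)$ for $f\in\Pol(\Gamma)$. If $w$ passes $\Gamma$ on
$\{\neg\phi\mid\phi\in A\}$, then $\phi\mapsto1-w(\neg\phi)$ passes $\Gamma^d$
on $A$.

\subsection{The Rank of a Test}

We need names for several classes of Boolean functions.
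\begin{itemize}
\item For $2\le k<\infty$, $\cS^k$ consists of the functions $f$ such that any
$k$ sets with value $1$, not necessarily distinct, have a common element. Thus
$\cS^k=\Pol(\{\NAND_k\})$. Let $\cS^\infty=\bigcap_k\cS^k$.
\item $\cT^k$ consists of the monotone $f\in\cS^k$ with $f(\Omega)=1$.
\item $\cD$ consists of the monotone functions that are self-dual, that is,
satisfy $f(\Omega-B)=1-f(B)$. Note that $\cD\subseteq\cT^2$.
\item $\cE^-$ consists of the conjunctions $B\mapsto[T\subseteq B]$ with
$T\ne\emptyset$, and $\cE$ consists of these and the two constants.
\item $\cL^-$ consists of the parities $B\mapsto|T\cap B|\bmod2$ with $|T|$
odd, and $\cL$ consists of all affine functions over $\mathbb F_2$.
\item $\cU$ consists of the constants, the projections $B\mapsto[i\in B]$, and
the negated projections.
\end{itemize}
The set $\Pol(\Gamma)$ is a \emph{clone}: it contains the projections and is
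closed under composition. We use Post's classification of clones in the
following form.\footnote{In the notation of \cite{BCRV}, the classes
$\cS^k,\cT^k,\cD,\cE^-,\cE,\cL^-,\cL,\cU$ are
$S_1^k,S_{10}^k,D_2,E_2,E,L_2,L,N$. Case (P1) consists of the clones that
contain $M_2$ or $D_1$.}

\begin{theorem}[\cite{Post}; see \cite{BCRV}]\label{thm:post}
After replacing $\Gamma$ by $\Gamma^d$ if necessary, $C=\Pol(\Gamma)$
satisfies one of the following:
\begin{itemize}
\item[\rm(P1)] $C$ contains both $\land$ and $\lor$, or both ternary majority
and $x\oplus y\oplus z$;
\item[\rm(P2)] $\cD\subseteq C\subseteq\cS^2$;
\item[\rm(P3)] $\cT^k\subseteq C\subseteq\cS^k$ for some $k$ with
$3\le k\le\infty$;
\item[\rm(P4)] $\cE^-\subseteq C\subseteq\cE$;
\item[\rm(P5)] $\cL^-\subseteq C\subseteq\cL$;
\item[\rm(P6)] $C\subseteq\cU$.
\end{itemize}
\end{theorem}

The \emph{rank} of $\Gamma$ is $1$ in case (P1). Otherwise, it is the largest
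$k\in\{2,3,\ldots,\infty\}$ such that $\Pol(\Gamma)$ or $\Pol(\Gamma^d)$ is
contained in $\cS^k$; if there is no such $k$, the rank is $2$. By
Proposition~\ref{prop:pol}, $\Pol(\Gamma)\subseteq\cS^k$ says, for finite $k$,
that all $\Gamma$-worlds are $k$-consistent. We call $\Gamma$
\emph{essentially classical} in case (P6). The table gives some examples.

\begin{center}
\begin{tabular}{llll}
Requirement on worlds & Relations & Polymorphisms & Rank\\ \hline
none & none & all & $1$\\
one-premise consequence & $x\rimp y$ & monotone & $1$\\
classical negation & $x\ne y$ & self-dual & $1$\\
both of the above & $x\rimp y$, $x\ne y$ & $\cD$ & $2$\\
$k$-consistency, $k\ge2$ & $\NAND_k$ & $\cS^k$ & $k$\\
two-premise consequence & $x\land y\rimp z$ & $\cE$ & $2$\\
the same, with $2$-consistency & $x\land y\rimp z$, $\NAND_2$ &
  $\cE^-\cup\{0\}$ & $\infty$\\
the truth tables & $z=x\land y$, $x\ne y$ & projections & $\infty$
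\end{tabular}
\end{center}

\subsection{Limited Attention}

An \emph{agent with span $s$} on a finite set of primitive propositions has,
for each set $X$ of at most $s$ of them, a probability distribution $b_X$ on
the truth assignments to $X$. We require that $b_{X'}$ be the marginal of
$b_X$ whenever $X'\subseteq X$. Each formula $\phi$ of width at most $s$ then
has a well-defined probability $b(\phi)$. Whichever $s$ propositions she is
aware of, the agent obeys all the laws of probability, and her answers do not
depend on which ones they are.

Such a family is a solution of the Sherali--Adams hierarchy \cite{SA}. Local
coherence as a standard for bounded agents is discussed by Gaifman
\cite{Gaifman}; see also \cite{BS,Dragonevskiy}.

\section{Expressive Power}

For $1\le u<n$ and $1\le r\le n-u$, define
\[
\Delta_\Gamma(n,u,r)=\sup_{b,A}\ \min_M\ \max_{\phi\in A}\
|b(\phi)-\ell_M(\phi)|.
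\]
Here $b$ ranges over agents with span $n-u$ on $p_1,\ldots,p_n$, $A$ over
finite nonempty sets of formulas in these propositions of width at most $r$,
and $M$ over $\Gamma$-structures. Since $b(\neg\phi)=1-b(\phi)$, we have
$\Delta_{\Gamma^d}=\Delta_\Gamma$. We take $1/\infty=0$.

HP's construction shows that $\Delta_\emptyset=0$. It extends to all tests of
rank $1$.

\begin{proposition}\label{prop:rankone}
Let $\Gamma$ have rank $1$, let $A$ be a finite set of formulas, and let
$g:A\to\mathbb R$. If $g$ agrees with some $\Gamma$-structure on each set of
at most two formulas in $A$, then it agrees with some $\Gamma$-structure on
$A$.
\end{proposition}

\begin{proof}
Let $Q\subseteq\{0,1\}^A$ be the set of restrictions of $\Gamma$-worlds. It is
nonempty, and by Proposition~\ref{prop:pol}(a) it is closed under applying
polymorphisms coordinatewise. In both alternatives of (P1), majority is a
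polymorphism. A relation closed under majority contains every tuple whose
projections to at most two coordinates lie in the corresponding projections of
the relation \cite{BP}.

If $\land,\lor\in\Pol(\Gamma)$, these projections are sublattices. So $Q$ is
defined by conditions of the forms $x_\phi=0$, $x_\phi=1$, and
$x_\phi\le x_\psi$. By hypothesis, $g$ takes values in $[0,1]$ and satisfies
these conditions. For $\tau$ uniform in $[0,1)$, the vector
$([g(\phi)>\tau])_{\phi\in A}$ lies in $Q$ and has mean $g$.

In the other alternative, the projections are affine. So $Q$ is defined by
conditions $x_\phi=0$, $x_\phi=1$, $x_\phi=x_\psi$, and $x_\phi=1-x_\psi$,
which $g$ again satisfies. Choose one formula $\phi$ from each class of
formulas linked by these equations, set $x_\phi=1$ with probability $g(\phi)$,
and let the equations determine the other coordinates. The result lies in $Q$
and has mean $g$.
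\end{proof}

For other tests, we can still approximate.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ have rank $\kappa$, and let $1\le u<n$ and $1\le r\le n-u$.
\begin{itemize}
\item[(a)] $\Delta_\Gamma(n,u,r)\le ur/n$.
\item[(b)] If $\kappa=\infty$ or $\max(2,\kappa)\,r\le n-u$, then
$\Delta_\Gamma(n,u,r)\le1-1/\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), choose a set $X$ of $n-u$ of the $n$ propositions uniformly at
random, sample their values from $b_X$, and make all other propositions false.
A formula $\phi$ of width at most $r$ mentions a proposition outside $X$ with
probability at most $ur/n$. Given that it does not, it is true with
probability $b(\phi)$.

For (b), we can assume that $\kappa$ is finite. Let $\Omega$ be the set of
truth assignments that make all propositions other than $p_1,\ldots,p_n$
false. Let $\mathcal B$ consist of the subsets of $\Omega$ defined by formulas
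in $p_1,\ldots,p_n$ of width at most $r$. We can view $b$ as a function on
$\mathcal B$, and its values on any $\max(2,\kappa)$ sets come from a single
probability distribution. Case (P1) now follows from
Proposition~\ref{prop:rankone}. In the other cases, by
Proposition~\ref{prop:pol}(a), it suffices to approximate $b$ by a convex
combination of functions in $C=\Pol(\Gamma)$.

For $2\le k\le\kappa$, let $f_k(B)=1$ iff $B$ contains a set
$B'\in\mathcal B$ with $b(B')>1-1/k$. Any $k$ such sets $B'$ intersect, by the
union bound, so $f_k\in\cT^k$. For $B\in\mathcal B$ we have
$f_k(B)=[b(B)>1-1/k]$. Hence $|f_k(B)-b(B)|\le1-1/k$, which settles (P3).

For (P2), fix $v\in\Omega$. Let $f(B)=1$ if $f_2(B)=1$, let $f(B)=0$ if
$f_2(\Omega-B)=1$, and let $f(B)=[v\in B]$ otherwise. The sets in the first
case form an upward-closed family, and those in the second form a disjoint
downward-closed family. So $f$ is monotone. It is also self-dual, and is
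within $1/2$ of $b$ on $\mathcal B$.

In case (P4), $C$ contains the constant $1$, since otherwise
$C\subseteq\cS^\infty$. Average this constant with $B\mapsto[B=\Omega]$. The
result is $1$ at $\Omega$ and $1/2$ elsewhere. In case (P5), average all
functions on $2^\Omega$ in $\cL^-$. The result is $0$ at $\emptyset$, $1$ at
$\Omega$, and $1/2$ elsewhere. In case (P6), since $\kappa$ is finite, $C$
contains negation or both constants. So it contains $f$ and $1-f$ for some
$f$, and their average is $1/2$ everywhere. In each of these cases the error
is at most $1/2\le1-1/\kappa$.
\end{proof}

Outside rank $1$, the models in part (b) either round the agent's
probabilities to $0$ and $1$ or ignore them. We now show that they are
nevertheless optimal. We first construct a bad agent whose span is a small
power of the size of her vocabulary. We then shrink the vocabulary until she
can see almost all of it.

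The first stage starts from the classical deletion argument of Erd\H{o}s and
Hajnal \cite{EH}. We include the proof because we need a bound on degrees.

\begin{proposition}\label{prop:hypergraph}
For $k\ge2$ and $0<\delta<1$, there are $d\ge1$ and $\beta>0$ with the
following property. For all large $N$, there is a $k$-uniform hypergraph
$(V,H)$ with $N/4\le|V|\le N$ and degrees at most $d$, in which every set of
at least $\delta|V|$ vertices contains an edge, and whose incidence graph has
no cycle of length at most $4\lfloor\beta\ln N\rfloor$.
\end{proposition}

\begin{proof}
Fix an integer $a\ge(4/\delta)^k$, and choose $aN$ tuples independently and
uniformly from $\{1,\ldots,N\}^k$. The probability that some set of at least
$\delta N/4$ vertices contains no tuple is at most $2^Ne^{-N}$. The expected
number of cycles of length $2l$ in the incidence multigraph is at most
$(ak^2)^l$; a repeated entry in a tuple counts as a cycle of length $2$. With
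$\beta=1/(4\ln(ak^2))$, the expected number of cycles of length at most
$4\lfloor\beta\ln N\rfloor$ is $O(\sqrt N)$.

So for some choice, every set of at least $\delta N/4$ vertices contains a
tuple and there are at most $N/4$ short cycles. Delete a vertex from each
short cycle, and delete the at most $N/2$ vertices of degree greater than
$d=2ak$. The tuples all of whose entries remain are the edges.
\end{proof}

Following \cite{CMM}, we get consistent local distributions by rounding
Gaussian vectors whose covariance matrix is positive semidefinite on small
sets. We use complex Gaussians, to handle all $k$, and derive positivity from
the standard recurrence for nonbacktracking walks that underlies the
Ihara--Bass formula \cite{Bass}.

Let $G$ be a graph with no cycle of length at most $2L$, where $L\ge1$. Give
each oriented edge a complex \emph{gain} of modulus $1$, with opposite
orientations getting conjugate gains. The gain of a walk is the product of the
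gains of its steps. Fix $0<\rho<1$. If $i$ and $j$ are at distance $l\le L$,
let $K(i,j)$ be $\rho^l$ times the gain of the unique shortest path from $i$
to $j$. Otherwise, let $K(i,j)=0$.

\begin{proposition}\label{prop:psd}
If $2n^4L^3\rho^L\le1-\rho$, then every principal submatrix of $K+(1-\rho)I$
with at most $n$ rows is positive semidefinite.
\end{proposition}

\begin{proof}
Let $X$ be a set of at most $n$ vertices. Let $G'$ consist of $X$ and all
paths of length at most $L$ between vertices of $X$. It has at most $h=n^2L$
vertices. Let $A_l(i,j)$ be the sum of the gains of the nonbacktracking walks
of length $l$ from $i$ to $j$ in $G'$. Each $A_l$ is Hermitian, and $A_0=I$.

Two distinct nonbacktracking walks of length at most $L$ with the same
endpoints would give a cycle of length at most $2L$. It follows that
$\sum_{l\le L}\rho^lA_l$ agrees with $K$ on $X\times X$. It also follows, by
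cutting walks into pieces of length at most $L$, that at most
$h^{\lceil l/L\rceil}$ nonbacktracking walks of length $l$ start at any
vertex. Our hypothesis gives $h\rho^L\le1/2$. So $F(z)=\sum_lz^lA_l$ converges
uniformly for $z\in[0,\rho]$, and each absolute row sum of
$\sum_{l>L}\rho^lA_l$ is at most
\[
\sum_{a\ge1}L\rho^{aL}h^{a+1}\le2Lh^2\rho^L\le1-\rho.
\]
This Hermitian tail thus has norm at most $1-\rho$, and it suffices to show
that $F(\rho)$ is positive definite.

Let $Q$ be the diagonal matrix of degrees in $G'$. Considering whether a step
prefixed to a walk creates a backtrack, we get $A_1^2=A_2+Q$ and
$A_1A_l=A_{l+1}+(Q-I)A_{l-1}$ for $l\ge2$. Hence
\[
\bigl(I-zA_1+z^2(Q-I)\bigr)F(z)=(1-z^2)I.
\]
So $F(z)$ is Hermitian and invertible throughout $[0,\rho]$. Since it is
continuous and $F(0)=I$, its eigenvalues stay positive.
\end{proof}

\begin{proposition}\label{prop:base}
Let $k\ge2$ and $0<\delta<1$, and let $d$ be as in
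Proposition~\ref{prop:hypergraph}. For every $\theta>0$ there is an integer
$\gamma\ge1$ such that, for all large $n$, the hypergraph $(V,H)$ obtained
with $N=n^\gamma$ has the following properties.
\begin{itemize}
\item[(a)] Some agent $b$ with span $n$ on propositions $q_i$, $i\in V$, has
$b(q_i)=1-1/k$ for all $i\in V$ and $b(\bigwedge_{i\in e}q_i)\le\theta$ for
all $e\in H$.
\item[(b)] If $k=2$, then for every choice of bits $s_e$, $e\in H$, some agent
$b$ with span $n$ has $|b(q_i\oplus q_j)-s_e|\le\theta$ for all
$e=\{i,j\}\in H$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $L=\lfloor\beta\ln N\rfloor$. Order each edge as $(i_1,\ldots,i_k)$, and
let $G$ be the union of the paths $i_1i_2\cdots i_k$. A cycle in $G$ uses at
least two of these paths. Merging consecutive steps from the same path turns
it into a closed nonbacktracking walk in the incidence graph, of at most twice
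the length. So $G$ has no cycle of length at most $2L$.

For (a), give each step from $i_a$ to $i_{a+1}$ the gain
$\omega=\exp(2\pi\sqrt{-1}/k)$. Suppose for the moment that
Proposition~\ref{prop:psd} applies. For $|X|\le n$, let $(z_i)_{i\in X}$ be
the circularly symmetric complex Gaussian vector with
\[
\mathbb E(z_i\overline{z_j})=K(i,j)+(1-\rho)[i=j].
\]
Make $q_i$ false iff the argument of $z_i$ is in $[0,2\pi/k)$. These
distributions are consistent under marginalization, so they define an agent,
and $b(q_i)=1-1/k$.

If $L\ge k$, the covariance of $z_{i_a}$ and $z_{i_{a'}}$ within an edge is
$\rho^{|a-a'|}\omega^{a'-a}+(1-\rho)[a=a']$. As $\rho\to1$, the law of
$(z_{i_1},\ldots,z_{i_k})$ therefore converges to that of
$(z,\omega^{-1}z,\ldots,\omega^{-(k-1)}z)$, for a standard complex Gaussian
$z$. In the limit, almost surely, exactly one coordinate is in the given
sector and none is on its boundary. So there is a $\rho<1$, depending only on
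$k$ and $\theta$, for which all $k$ propositions are true with probability at
most $\theta$. Fix this $\rho$, and choose $\gamma$ with
$\gamma\beta\ln(1/\rho)\ge5$. Then $\rho^L\le n^{-5}/\rho$ and
$L=\Theta(\ln n)$, so Proposition~\ref{prop:psd} does apply for large $n$.

For (b), give the edge $e$ the gain $(-1)^{s_e}$. The limiting law on $e$ is
that of $(z,(-1)^{s_e}z)$, under which $q_i\oplus q_j$ has truth value $s_e$
almost surely. The same argument applies, and we can choose one $\rho$ for
both parts.
\end{proof}

We now come to the second stage. We replace each $q_j$ by the parity of a few
propositions from a much smaller vocabulary. Substituting overlapping parities
is the idea behind Razborov's hardness condensation for resolution
\cite{Razborov} (see also \cite{BN}), and resolution lower bounds involving
almost all of the variables are due to Beck and Impagliazzo \cite{BI}. Here we
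need exactly consistent probabilities. The difficulty is that an agent who
sees almost all of the new vocabulary also sees sums of parities whose
summands she cannot see. We show that the short sums that she sees span a
space of small dimension, and use noise to control the long ones.

\begin{proposition}\label{prop:condense}
For $0<\theta<1$ and positive integers $a$ and $\gamma$, there is a $c_0$ with
the following property. Let $1\le u<n$ and $\lambda=\ln(en/u)$, and suppose
that $u\ge c_0\lambda\ln n$. Let $b$ be an agent with span $n$ on
$q_1,\ldots,q_N$, where $N\le n^\gamma$. Then there are parities
$y_1,\ldots,y_N$, each of at most $c_0(n/u)\lambda\ln n$ of the propositions
$p_1,\ldots,p_n$, and an agent $b'$ with span $n-u$ on $p_1,\ldots,p_n$, such
that
\[
|b'(\phi[y/q])-b(\phi)|\le(a+1)\theta
\]
whenever $\phi$ has width at most $a$ and $\phi[y/q]$ has width at most $n-u$.
Here $\phi[y/q]$ is the result of replacing each $q_j$ by $y_j$.
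\end{proposition}

\begin{proof}
Set
\[
\Lambda=(\gamma+20)\ln n,\quad
t=\Bigl\lfloor\frac{u}{8\Lambda}\Bigr\rfloor,\quad
s=\Bigl\lfloor\frac{\theta t}{2}\Bigr\rfloor,\quad
h=\lceil16\lambda t\rceil,\quad
\tau=\frac{10\lambda}{s}.
\]
By taking $c_0$ large, we make $n$, $u$, and $t/\lambda$ as large as we like.
We then have $1\le\lambda\le\ln n$ and
\begin{gather*}
2N\le e^\Lambda\le e^{u/(8t)},\qquad h\le3\lambda u/\Lambda\le u/2,\qquad
1/t\le\tau\le1/2,\\
a\le t,\qquad 2^s(1-\theta)^t\le e^{-\theta t/2}\le\theta,\qquad
2\tau n\le c_0(n/u)\lambda\ln n.
\end{gather*}

Choose vectors $x_1,\ldots,x_N\in\mathbb F_2^n$ whose entries are
independently $1$ with probability $\tau$. Let $y_j$ be the parity of the
$p_i$ for $i$ in the support of $x_j$. For $J\subseteq\{1,\ldots,N\}$, write
$x_J=\sum_{j\in J}x_j$. Given a set $Y$ of $u$ coordinates, call $J$
\emph{$Y$-visible} if $|J|\le t$ and $x_J$ vanishes on $Y$. Let $Z_Y$ be the
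union of the $Y$-visible sets, and let $U_Y$ be the vector space that they
generate under symmetric difference. We claim that, with positive probability,
\begin{itemize}
\item[(i)] every $x_j$ has at most $2\tau n$ nonzero entries;
\item[(ii)] $x_J\ne0$ whenever $1\le|J|\le2t$;
\item[(iii)] $|Z_Y|<h$ for every $Y$;
\item[(iv)] $\dim U_Y<s$ for every $Y$.
\end{itemize}

By the Chernoff bound, (i) fails with probability at most $Ne^{-\tau n/3}$.
This is at most $e^{-\Lambda}$, since $\tau n\ge u/t\ge8\Lambda$.

If $|J|=m\ge1$, the coordinates of $x_J$ are independent, and each takes any
given value with probability at most
\[
\frac{1+(1-2\tau)^m}{2}\le\frac{1+e^{-2m/t}}{2}.
\]
For $0\le z\le1$ we have $(1+e^{-2z})/2=e^{-z}\cosh z\le e^{-z/2}$. So this
probability is at most $e^{-m/(2t)}$ if $m\le t$, and at most $e^{-m/(4t)}$ if
$m\le2t$. Thus (ii) fails with probability at most
$\sum_{m\ge1}N^me^{-mn/(4t)}\le2e^{-\Lambda}$.

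For (iii) and (iv), fix $Y$ and restrict all vectors to $Y$. We use an
observation of Odlyzko \cite{Odlyzko}. Suppose that a vector in
$\mathbb F_2^Y$ has independent coordinates, each taking any given value with
probability at most $\xi$. Then it lies in a given subspace of dimension at
most $u/2$ with probability at most $\xi^{u/2}$, because on that subspace some
set of at most $u/2$ coordinates determines all the others.

Suppose that $|Z_Y|\ge h$. Choose $Y$-visible sets one at a time, each
containing a new element, and stop as soon as their union has at least $h$
elements. Let $I_1,\ldots,I_l$ be the successive sets of new elements. They
are disjoint and nonempty, each has size at most $t$, and
$|I_1\cup\cdots\cup I_{l-1}|<h\le u/2$. Moreover, each $x_{I_\nu}$ is in the
span of the $x_j$ with $j\in I_1\cup\cdots\cup I_{\nu-1}$. For a fixed
sequence of sets of this shape, with total size $m$, expose the vectors one
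set at a time. By the observation, the span conditions all hold with
probability at most $e^{-mu/(4t)}$. There are at most
$(2N)^m\le e^{mu/(8t)}$ such sequences. Hence
\[
\Pr(|Z_Y|\ge h)\le\sum_{m\ge h}e^{-mu/(8t)}\le2e^{-2\lambda u}.
\]
There are $\binom nu\le e^{\lambda u}$ sets $Y$, so (iii) fails with
probability at most $2e^{-\lambda u}$.

Now suppose that (iii) holds and $\dim U_Y\ge s$. Every $J\in U_Y$ is a subset
of $Z_Y$ with $x_J=0$ on $Y$. So there is a set $Z$ of at most $h$ indices for
which at least $s$ of the vectors $x_j$, $j\in Z$, are in the span of the
preceding ones. For a fixed $Z$ and a fixed choice of $s$ of its elements,
this has probability at most $(1-\tau)^{su/2}\le e^{-5\lambda u}$. The number
of such choices is at most $\sum_{m\le h}(2N)^m\le2e^{3\lambda u}$. Summing
over $Y$ as well gives at most $2e^{-\lambda u}$. The four bounds add up to
less than $1$, which proves the claim. Fix vectors satisfying (i)--(iv).

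Let $\tilde b$ be the agent obtained from $b$ by replacing the value of each
$q_j$, independently with probability $\theta$, by a uniform bit. For
$|J|\le n$, let $c_J$ be the expectation of $(-1)^{\sum_{j\in J}q_j}$ under
$\tilde b$. Then $c_\emptyset=1$ and $|c_J|\le(1-\theta)^{|J|}$. For a truth
assignment $v\in\mathbb F_2^n$, let
$\chi_J(v)=(-1)^{x_J\cdot v}=(-1)^{\sum_{j\in J}v(y_j)}$, and define
\[
\sigma(v)=\theta+(1-\theta)\sum_{|J|\le t}c_J\chi_J(v).
\]
By (ii), the signed measure $2^{-n}\sigma$ has total mass $1$.

We show that its marginal on the complement of each $Y$ is nonnegative.
Averaging over the coordinates in $Y$ leaves $\chi_J$ unchanged if $x_J$
vanishes on $Y$, and gives $0$ otherwise. The $Y$-visible sets are exactly the
members of $U_Y$ of size at most $t$. So the average of $\sigma$ is
\begin{equation}\label{eq:average}
\theta+(1-\theta)\sum_{J\in U_Y,\ |J|\le t}c_J\chi_J(v).
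\end{equation}
By (iii), $\tilde b$ has a genuine distribution on the $q_j$ with $j\in Z_Y$.
With respect to it,
\[
\sum_{J\in U_Y}c_J\chi_J(v)
=\mathbb E\sum_{J\in U_Y}(-1)^{\sum_{j\in J}(q_j+v(y_j))}\ge0,
\]
since the inner sum is the sum of a character over the group $U_Y$, and is
therefore $0$ or $|U_Y|$. By (iv), the terms with $|J|>t$ have total absolute
value at most $2^s(1-\theta)^t\le\theta$. So (\ref{eq:average}) is at least
$\theta-(1-\theta)\theta\ge0$. The marginals of $2^{-n}\sigma$ thus define an
agent $b'$ with span $n-u$.

Finally, let $I$ be a set of at most $a$ indices. For nonempty $J\subseteq I$,
property (ii) gives $2^{-n}\sum_v\sigma(v)\chi_J(v)=(1-\theta)c_J$. By Fourier
inversion, the law of $(y_j)_{j\in I}$ under $2^{-n}\sigma$ is the mixture of
the uniform distribution, with weight $\theta$, and the law of
$(q_j)_{j\in I}$ under $\tilde b$. This mixture is within total variation
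distance $(a+1)\theta$ of the law of $(q_j)_{j\in I}$ under $b$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ have rank $\kappa$, and let $\eps>0$. There is a $c$ such that,
whenever $1\le u<n$ and
\[
c\,\frac nu\,\ln\frac{en}{u}\,\ln n\ \le\ r\ \le\ n-u,
\]
we have $\Delta_\Gamma(n,u,r)\ge1-1/\kappa-\eps$. The bound is witnessed by a
set $A$ of at most $n^c$ formulas, and it holds even for structures whose
worlds are only required to pass $\Gamma$ on $A$.
\end{theorem}

\begin{proof}
There is nothing to prove if $\kappa=1$. Let $C=\Pol(\Gamma)$. By duality and
Theorem~\ref{thm:post}, and since $\cU\subseteq\cL$, it suffices to prove the
following for every $\delta\in(0,1)$. If $C\subseteq\cS^k$ with $k$ finite,
error $1-1/k-2\delta$ can be forced; if $C\subseteq\cE$ or $C\subseteq\cL$,
error $1/2-2\delta$ can be forced. (For $\kappa=\infty$, use the first
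statement with $k$ large.)

In each case we apply Proposition~\ref{prop:condense} to an agent from
Proposition~\ref{prop:base}. The hypothesis implies that
$u\ge c\ln(en/u)\ln n$, so both propositions apply if $c$ is large. The set
$A$ will consist of $O(|V|)$ formulas, each a Boolean combination of $\falsep$
and a bounded number of the $y_j$. For large $c$, it therefore has at most
$n^c$ members, each of width at most $r$.

\emph{Case 1: $C\subseteq\cS^k$.} Take the hypergraph and agent of
Proposition~\ref{prop:base}(a). Let $a=kd$, and choose $\theta$ with
$(d+a+1)\theta\le\delta$; this is possible because $d$ does not depend on
$\theta$. For $i\in V$, let
\[
\phi_i=q_i\land\bigwedge_{e\in H,\ i\in e}\ \neg\bigwedge_{j\in e-\{i\}}q_j,
\qquad \psi_i=\phi_i[y/q].
\]
Then $\phi_i$ has width at most $a$ and $b(\phi_i)\ge1-1/k-d\theta$. Hence
$b'(\psi_i)\ge1-1/k-\delta$. For each edge $e$, the tuple $(\psi_i)_{i\in e}$
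is an instance of $\NAND_k$, which $C$ preserves. Let $A$ consist of the
$\psi_i$ and the formulas given by Proposition~\ref{prop:pol}(c) for these
instances.

If $w$ passes $\Gamma$ on $A$, then $\{i\mid w(\psi_i)=1\}$ contains no edge,
and so has fewer than $\delta|V|$ elements. In any structure $M$ consisting of
such worlds, some $i$ therefore has $\ell_M(\psi_i)\le\delta$. The error at
$\psi_i$ is at least $1-1/k-2\delta$.

\emph{Case 2: $C\subseteq\cE$.} Use the same formulas with $k\ge1/\delta$, so
that $b'(\psi_i)\ge1-2\delta$. For each edge $e$, the $\psi_i$ with $i\in e$,
followed by $\falsep$, form an instance of the relation
$x_1\land\cdots\land x_k\rimp z$. Conjunctions and constants preserve this
relation. Form $A$ as before, using these instances.

A world that passes $\Gamma$ on $A$ either makes $\falsep$ true or makes
$\psi_i$ true for fewer than $\delta|V|$ indices $i$. If $M$ has error at most
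$\eta$ on $A$, then $\ell_M(\falsep)\le\eta$, and so
\[
1-2\delta-\eta\le\frac1{|V|}\sum_{i\in V}\ell_M(\psi_i)\le\eta+\delta.
\]
Thus $\eta\ge1/2-2\delta$.

\emph{Case 3: $C\subseteq\cL$.} Use Proposition~\ref{prop:base}(b), with
$\delta^2/3$ in place of $\delta$. By Tur\'an's bound, the graph has an
independent set of size at least $|V|/(1+2|H|/|V|)$. So
$|H|\ge|V|/\delta^2$. Choose the bits $s_e$ uniformly at random. For a fixed
$x\in\{0,1\}^V$, by Hoeffding's inequality, the fraction of edges $e=\{i,j\}$
with $x_i\oplus x_j=s_e$ is within $\delta$ of $1/2$, except with probability
at most $2e^{-2|V|}$. So we can fix bits for which this holds for every $x$.

Take $a=2$ and $\theta=\delta/4$, and let $\psi_e=y_i\oplus y_j$ for
$e=\{i,j\}$. Then $|b'(\psi_e)-s_e|\le\delta$. The tuple
$(y_i,y_j,\psi_e,\falsep)$ is an instance of the relation
$x_1\oplus x_2\oplus x_3\oplus x_4=0$, which affine functions preserve. Form
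$A$ from these instances. If $w$ passes $\Gamma$ on $A$, then
\[
w(\psi_e)=w(y_i)\oplus w(y_j)\oplus w(\falsep)
\]
for every edge. Whatever the value of $w(\falsep)$, we get $w(\psi_e)\ne s_e$
for at least a $1/2-\delta$ fraction of the edges. So in any structure $M$
consisting of such worlds, some $e$ has $|\ell_M(\psi_e)-s_e|\ge1/2-\delta$.
The error at $\psi_e$ is at least $1/2-2\delta$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\Gamma$ have rank $\kappa$, and let $\eps,\eta\in(0,1)$. For every
sufficiently large constant $c$ and all sufficiently large $n$,
\[
1-\frac1\kappa-\eps\ \le\
\Delta_\Gamma(n,\lceil\eta n\rceil,\lfloor c\ln n\rfloor)\ \le\
1-\frac1\kappa.
\]
\end{corollary}

\begin{proof}
Here $n/u\le1/\eta$ and $n-u$ grows linearly, so Theorems~\ref{thm:upper}(b)
and~\ref{thm:lower} both apply.
\end{proof}

\section{Axiomatizing Probability}

We now ask what becomes of HP's axiom $0\le\ell(\phi)\le1$ when worlds must
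pass a test. The language in this section consists of Boolean combinations of
likelihood formulas $a_1\ell(\phi_1)+\cdots+a_j\ell(\phi_j)\ge c$, where the
coefficients and $c$ are integers and the $\phi_i$ are propositional formulas
over $p_1,p_2,\ldots$. As in \cite{FHM,HP}, $\mathit{Prop}$ consists of the
instances of tautologies, $\mathit{MP}$ is modus ponens, and $\mathit{Ineq}$
consists of the formulas that are true whatever real values their terms
$\ell(\phi)$ take.

For $m\ge1$, let $\AX_\Gamma^m$ consist of $\mathit{Prop}$, $\mathit{MP}$,
$\mathit{Ineq}$, and \emph{every} formula with at most $m$ distinct terms
$\ell(\phi)$ that is valid in $\Gamma$-structures. This system is sound by
definition. For large $m$, it includes any given finite collection of sound
axiom schemes with a fixed number of terms each, whatever their side
conditions. An example of such a scheme is ``$\ell(\phi)=\ell(\psi)$ if $\phi$
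and $\psi$ are equivalent''.

\begin{theorem}\label{thm:axioms}\mbox{}
\begin{itemize}
\item[(a)] If $\Gamma$ has rank $1$ or is essentially classical, then
$\AX_\Gamma^4$ is complete with respect to $\Gamma$-structures.
\item[(b)] For every other test $\Gamma$, there is no $m$ such that
$\AX_\Gamma^m$ is complete with respect to $\Gamma$-structures.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $\xi$ be valid in $\Gamma$-structures. Let $\Omega$ be the set of
truth assignments to the primitive propositions in $\xi$. For
$B\subseteq\Omega$, choose a formula $\alpha_B$ that defines $B$. Let $A$
consist of the $\alpha_B$ and the formulas $\phi$ such that $\ell(\phi)$
occurs in $\xi$. We claim that if $g:A\to\mathbb R$ agrees with some
$\Gamma$-structure on each set of at most four formulas, then it agrees with
some $\Gamma$-structure on $A$.

The claim suffices. For each set of at most four formulas in $A$, the vectors
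of likelihoods realized by $\Gamma$-structures form a polytope with $0/1$
vertices. It is defined by finitely many integer inequalities, and these are
axioms. By the claim, the formula saying that all these inequalities together
imply $\xi$ is an instance of $\mathit{Ineq}$.

For rank $1$, the claim follows from Proposition~\ref{prop:rankone}. So
suppose that $C=\Pol(\Gamma)\subseteq\cU$. First, a $\Gamma$-world $w$ gives
equivalent formulas $\phi$ and $\psi$ the same value. To see this, apply
Proposition~\ref{prop:pol}(b) twice to the two-cell partition
$\phi,\neg\phi$, representing the first cell once by $\phi$ and once by $\psi$
and keeping the other three representatives fixed. We get two binary functions
in $\cU$ that differ on at most one argument. Distinct such functions differ
on at least two, so $w(\phi)=w(\psi)$.

We can thus view $g$ as a function from $2^\Omega$ to $[0,1]$. By
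Proposition~\ref{prop:pol}(b), it satisfies every linear equation or
inequality in at most four values that holds throughout $C$. One such equation
is $g(B\cup\{i\})+g(\emptyset)=g(B)+g(\{i\})$ for $i\notin B$. Hence
$g(B)=g(\emptyset)+\sum_{i\in B}c_i$ for some numbers $c_i$. Setting
$a=\min g$ and $a'=1-\max g$, we get the convex combination
\[
g(B)=a\cdot1+a'\cdot0+\sum_{c_i>0}c_i[i\in B]+\sum_{c_i<0}|c_i|[i\notin B].
\]
If $C$ does not contain negation, its members are monotone, so all $c_i\ge0$.
Then $a=g(\emptyset)$ is $0$ unless $C$ contains the constant $1$, and
$a'=1-g(\Omega)$ is $0$ unless $C$ contains the constant $0$. If $C$ contains
negation, it contains both constants or neither. If it contains neither, its
members are self-dual, so $a=a'$, and we can replace the two constants by a
projection and its negation. In all cases $g$ is a convex combination of
members of $C$. Proposition~\ref{prop:pol}(a) now gives the claim.

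For (b), fix $m$. Call $g:2^\Omega\to\mathbb R$ a \emph{witness} if it is not
a convex combination of members of $C=\Pol(\Gamma)$, but agrees with such a
combination on any $m$ arguments. Suppose that there is a witness. Choose
satisfiable formulas $\alpha_i$, $i\in\Omega$, and formulas $\alpha_B$ as in
Proposition~\ref{prop:pol}(b), and let $v_i$ be a truth assignment satisfying
$\alpha_i$. Give each term $\ell(\phi)$ the value
$g(\{i\mid v_i(\phi)=1\})$. By Proposition~\ref{prop:pol}(a), the values of
any $m$ terms are those of some $\Gamma$-structure. So all axioms of
$\AX_\Gamma^m$, and hence all its theorems, are true under this assignment. On
the other hand, some integer inequality $\sum_Ba_Bf(B)\ge c$ holds for all
$f:2^\Omega\to\{0,1\}$ in $C$ and fails for $g$. By
Proposition~\ref{prop:pol}(b), the formula $\sum_Ba_B\ell(\alpha_B)\ge c$ is
valid in $\Gamma$-structures. It is false under our assignment, and so is not
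provable.

If $g$ is a witness for $\Gamma$, then $B\mapsto1-g(\Omega-B)$ is one for
$\Gamma^d$. So it remains to find witnesses in cases (P2)--(P5).

\emph{Case (P2).} Let $\Omega_0=\mathbb Z_{2m+1}$. Let $g_0(B)$ be $0$ if
$|B|<m$, $1/2$ if $|B|\in\{m,m+1\}$, and $1$ if $|B|>m+1$. For a family $I$ of
pairwise intersecting $m$-element sets, define $f_I(B)$ to be $[B\in I]$ if
$|B|=m$, $[\Omega_0-B\notin I]$ if $|B|=m+1$, and $g_0(B)$ otherwise. This
function is self-dual. It is also monotone: if $B\in I$ and $B\subset B'$ with
$|B'|=m+1$, then $\Omega_0-B'$ is disjoint from $B$, and so is not in $I$.
Thus $f_I\in\cD$.

Join two $m$-element sets if they are disjoint. Two steps in this graph
replace at most one element of a set, so its odd cycles have length at least
$2m+1$. Given $m$ arguments, take those of size $m$ and the complements of
those of size $m+1$. They induce a bipartite graph, so they split into two
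intersecting families $I$ and $I'$. Then $(f_I+f_{I'})/2$ agrees with $g_0$ on
the given arguments.

Now consider the sets $B_j=\{jm+1,\ldots,jm+m\}$ for $j\in\mathbb Z_{2m+1}$.
Cyclically consecutive ones are disjoint, so $\sum_jf(B_j)\le m$ for every
$f\in\cS^2$. Since $\sum_jg_0(B_j)=m+1/2$, the function $g_0$ is a witness.

\emph{Case (P3), $k$ finite.} Let $\Omega=\Omega_0\cup Z$, where $Z$ consists
of $k-2$ new elements. For a function $f$ on $2^{\Omega_0}$, define
$f^+(B\cup Z)=f(B)$ for $B\subseteq\Omega_0$, let $f^+(\Omega-\{z\})=1$ for
$z\in Z$, and let $f^+$ be $0$ elsewhere. If $f\in\cD$, then $f^+$ is monotone
and $f^+(\Omega)=1$. If $k$ sets with value $1$ have no common element in $Z$,
they include all $k-2$ sets $\Omega-\{z\}$, and the other two meet in
$\Omega_0$. So $f^+\in\cT^k$. It follows from the previous case that $g_0^+$
agrees with a convex combination of members of $C$ on any $m$ arguments.

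Suppose that $g_0^+$ were a convex combination of members of $\cS^k$. Each
function with positive weight would be $1$ on all the sets $\Omega-\{z\}$, and
so could not be $1$ on both $B_j\cup Z$ and $B_{j+1}\cup Z$. Summing over $j$
gives the same contradiction as before.

\emph{Case (P3), $k=\infty$.} Let $|\Omega|=m+2$ and $g(B)=[|B|\ge m+1]$. This
function is $0/1$-valued and is not in $\cS^\infty$, so it is not a convex
combination of members of $C$. Given $m$ arguments, choose $i$ such that
$\Omega-\{i\}$ is not among them. The function $B\mapsto g(B)[i\in B]$ is in
$\cT^\infty$ and agrees with $g$ on those arguments.

\emph{Cases (P4) and (P5).} Let $|\Omega|$ be odd and greater than $m+1$. In
case (P4), let $\mathcal F$ consist of the nonempty subsets $T$ of $\Omega$,
and let $f_T$ be the conjunction over $T$. In case (P5), let $\mathcal F$
consist of the subsets $T$ of odd size, and let $f_T$ be the parity over $T$.
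Define
\[
g=\frac{1}{|\mathcal F|-2}
\Bigl(\sum_{T\in\mathcal F-\{\Omega\}}f_T-f_\Omega\Bigr).
\]
Given $m$ arguments, some $f_T$ with $T\in\mathcal F-\{\Omega\}$ agrees with
$f_\Omega$ on all of them. For conjunctions, take a nonempty $T$ of size at
most $m$ that has an element outside each argument other than $\Omega$. For
parities, take $T=\Omega-T'$, where $T'$ is a nonempty set of even size that
meets each argument in an even number of elements. Such a set exists because
these are $m+1$ homogeneous linear conditions over $\mathbb F_2$. On the given
arguments, $f_T$ cancels $f_\Omega$, and $g$ is the average of the remaining
$|\mathcal F|-2$ functions.

In case (P4), the multilinear polynomial for $g$ has a negative coefficient on
the product of all the variables. For members of $\cE$, this coefficient is
$0$ or $1$. In case (P5), the absolute values of the Fourier coefficients of
$1-2g$ add up to $|\mathcal F|/(|\mathcal F|-2)>1$. For a convex combination
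of members of $\cL$, the corresponding sum is at most $1$. So $g$ is a witness
in both cases.
\end{proof}

Convex combinations of conjunctions are Dempster--Shafer belief functions, so
case (P4) is a form of the familiar fact that Choquet's hierarchy of
monotonicity conditions does not collapse \cite{Choquet}. The witness in case
(P2) is based on the usual odd-cycle inequality for independent sets.

\section{Pragmatic Issues}

HP intend their test to be simple. Applied to arbitrary formulas, ours are
not, since recognizing an instance can require deciding a tautology. This is
not the source of the lower bound. In the setting of
Corollary~\ref{cor:tight}, the set $A$ has polynomially many formulas, each a
bounded combination of parities of $O(\ln n)$ propositions. A finite test can
be run on $A$ in polynomial time, using truth tables. Moreover, every instance
that the test examines is well within the agent's span. For $2$-consistency,
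the test does not even need truth tables.

\begin{example}
Take $k=2$ and $u=\lceil n/100\rceil$ in Case 1 of Theorem~\ref{thm:lower}.
The formulas are then
\[
\psi_i=y_i\land\bigwedge_{\{i,j\}\in H}\neg y_j.
\]
Alice, whose probabilities are given by $b'$, gives each of them probability
at least $1/2-\delta$. No collection of bets that together mention at most
$99\%$ of her primitive propositions exposes her to a sure loss. A modeler
decides to discard a world only if it makes two of these conjunctions true,
one with a conjunct $y_j$ and the other with the conjunct $\neg y_j$. Alice
herself gives every such pair probability $0$. Yet in every model that
remains, the average likelihood of the $\psi_i$ is at most $\delta$.
\end{example}

It does not help much to treat failing worlds as unlikely rather than
excluded. Suppose that the worlds that fail the test on $A$ have total
probability $\eta$. Moving this probability to a possible world changes each
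likelihood by at most $\eta$. So an exact representation of the agent in
Theorem~\ref{thm:lower} must put probability at least $1-1/\kappa-\eps$ on
clearly impossible worlds.

These results affect HP's suggestion that a model be refined by strengthening
the test as the agent reflects. An agent can rule out each instance of a
pattern separately without having any joint distribution that rules them all
out. The filter imposes the latter requirement. A modeler who needs to
represent all locally coherent agents accurately should therefore use a test
of rank $1$, or a filter of a different form, or keep the local distributions
$b_X$ as the model.

\section{Conclusion}

Impossible worlds can represent arbitrary degrees of belief in finitely many
formulas. We have determined how much of this flexibility survives a test
given by Boolean relations. Tests of rank $1$ lose nothing for locally
coherent agents. For the other tests, the limiting worst-case error is one of
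$1/2,2/3,3/4,\ldots,1$, and it is approached by agents who are classical on
any $99\%$ of their vocabulary. Axioms with boundedly many terms suffice only
for rank $1$ and for the essentially classical tests.

Two questions remain. The width at which the error appears is determined only
up to a factor of order $\ln(en/u)\ln n$; in particular, our argument does not
decide whether constant width suffices when $u=n/100$. We also have no
classification for tests that depend on the syntactic form of formulas,
although the example above shows that the lower bound reaches some very weak
ones.

\end{document}
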